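# No Free Lunch for Linear Classes of Fitness Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anil and Wiegand proposed to view black-box search as the elimination of candidate fitness functions. Elimination identifies the target, whereas an optimizer needs only one good point. We determine how much cheaper the second task can be when the problem class is a real vector space of dimension $d$ and fitness values are exact.

For exact optimization on a finite search space, with the constant functions in the class, no randomized algorithm can guarantee a probability above $m/d$ of finding an optimum within $m$ samples. This is the performance of blind search on $d$ points. The black-box complexity of every such class therefore lies between $(d+1)/2$ and $d+1$.

For approximate optimization, with error $\varepsilon$ relative to the largest absolute fitness value and $1/d\le\varepsilon\le1/100$, every $d$-dimensional space of bounded functions requires $\Omega(\sqrt{d/\varepsilon}/\lg(1/\varepsilon))$ samples. Quadratic forms on a sphere attain this bound up to logarithmic factors.

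## Keywords

Black-box complexity, elimination of functions, No Free Lunch, randomized lower bounds

## 1. INTRODUCTION

No Free Lunch (NFL) theory says that nothing beats blind search on a problem class closed under permutation [18, 20]. Very few classes have this symmetry [10]. Once an engineer knows that the fitness is a tour length, a cut weight or a polynomial of low degree, the theory is silent, and lower bounds are usually found one problem at a time [4, 5].

Anil and Wiegand [1] offered a standard of comparison that applies to any finite class. Their optimal elimination of fitness functions (OEFF) discards every function that disagrees with a sample. They asked how well an algorithm can exploit knowledge of its class, suggested that NFL should have a dual describing the value of that knowledge, and sought forms of elimination that need no table of fitness values.

Their view raises a basic question. Must a search method really learn which function it faces, or can it reach the optimum while most of the function remains unknown? If it can, how large is the saving?

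In this paper we answer these questions for *linear* classes, in which the fitness is an unknown real combination of $d$ known, linearly independent features. Elimination identifies the target with $d$ samples. We prove two bounds that hold whatever the features are.

- **Exact optimization saves at most about half.** On a finite search space, every linear class of dimension $d$ that contains the constants is at least as hard as blind search on $d$ points (Theorem 1).
- **Approximate optimization saves at most about a square root.** For $1/d\le\varepsilon\le1/100$, the smallest cost of relative accuracy $\varepsilon$ among all $d$-dimensional classes of bounded functions is $\sqrt{d/\varepsilon}$, up to logarithmic factors (Theorems 2 and 3).

For deterministic algorithms, it is classical that optimization on symmetric convex classes is as hard as reconstruction [19]: an adversary answers zero to every sample. That adversary does not work against randomized algorithms.

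The closest randomized result we know is due to Krieg [11], who shows that $n$ adaptive linear measurements leave an uncertainty of order at least $1/n$ about a norm on $\mathbb R^{2n}$. In our terms, this is a bound of order $\min\{d,1/\varepsilon\}$ for estimating the largest absolute fitness, and it already points to linear growth in the exact case. Theorem 1 supplies the sharp constant, for every number of samples, by a different method. Theorem 2 concerns finding a good point. Its bound is larger than $1/\varepsilon$ by a factor of order $\sqrt{d\varepsilon}/\lg(1/\varepsilon)$, and it grows with $d$ at fixed accuracy.

Our results count samples only, and they use real coefficients. They need not hold for a finite subset of a linear class. Generalized OneMax, for instance, is solved with $O(n/\lg n)$ samples [1].

## 2. ELIMINATION IN LINEAR CLASSES

Let $\mathcal X$ be a finite search space, and let $u\in\mathcal F$ be the unknown target, which we maximize. Algorithms may be adaptive and randomized, and are assumed measurable. Let $T$ be the number of the first sample that is optimal. The black-box complexity $B(\mathcal F)$ is the infimum over algorithms of $\sup_{u\in\mathcal F}\mathbb E[T]$.

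### 2.1 Linear Domain Knowledge

*Definition 1.* A *linear class* is a real vector space $\mathcal F$ of functions on $\mathcal X$. We write $d$ for its dimension.

In this section $\mathcal F$ contains the constants. Each point $x$ defines a functional $e_x(f)=f(x)$, and these functionals span the dual space $\mathcal F^*$.

The functions compatible with a sequence of samples form an affine subspace, so OEFF becomes Gaussian elimination and needs no table. Sampling $d$ points with independent functionals identifies $u$. Hence $B(\mathcal F)\le d+1$.

For the lower bound we let the algorithm query any member of a fixed finite set $Q\subset\mathcal F^*$ that contains every $e_x$. All queries count toward $T$. This extra freedom will be useful in Section 3.

### 2.2 Flags and Views

Let $C$ be the cone generated by the $e_x$. It is polyhedral of dimension $d$, and it is pointed because $e_x(1)=1$. A *flag* is a chain of faces
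$$\{0\}=C_0\subset C_1\subset\dots\subset C_d=C,\qquad \dim C_j=j .$$
Write $S_j$ for the span of $C_j$. We use two standard facts [21].

First, each proper face is *exposed* by some $g\in\mathcal F$: we have $e(g)\ge0$ for $e\in C$, with equality exactly on that face. Fix one such function for each proper face, taking the constant $1$ for $\{0\}$. For a given flag, let $g_j$ be the function that exposes $C_{j-1}$.

Second, for $1\le j<d$, exactly two faces lie strictly between $C_{j-1}$ and $C_{j+1}$.

*Definition 2.* Let $E\subset\mathcal F^*$ be a subspace of dimension $m$. The levels of a flag *hit* by $E$ are
$$J=\{j: E\cap S_j\ne E\cap S_{j-1}\}=\{j_1<\dots<j_m\}.$$
Put $G_0=\{0\}$, $G_i=E\cap S_{j_i}$ and $H_i=\{e\in G_i: e(g_{j_i})>0\}$. The *view* of the flag from $E$ is $\omega=(H_1,\dots,H_m)$. Let $N(\omega,J)$ be the number of flags with view $\omega$ and hit levels $J$.

Within $S_j$, the kernel of $g_j$ is $S_{j-1}$. Thus $H_i$ is an open half-space of $G_i$ with boundary $G_{i-1}$.

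As an example, let $\mathcal F$ consist of all functions on $d$ points. A flag is then a ranking of the points. If $E$ is spanned by some samples, $J$ lists their ranks and the view gives their relative order. In this example $N(\omega,J)$ does not depend on $J$, which is the symmetry behind NFL. In general, one inequality survives.

**Lemma 1.** *Suppose $j<d$, $j\in J$ and $j+1\notin J$. Let $J'$ be obtained from $J$ by replacing $j$ with $j+1$. Then $N(\omega,J)\le N(\omega,J')$.*

*Proof.* Take a flag counted on the left and replace $C_j$ by the other face $C_j'$ between $C_{j-1}$ and $C_{j+1}$. This operation is injective, so it suffices to show that the new flag is counted on the right.

Let $j=j_i$, so that $E\cap S_j=E\cap S_{j+1}=G_i$. Distinct faces have distinct spans, so $S_j\cap S'_j=S_{j-1}$. Since $E\cap S'_j\subset G_i\subset S_j$, it follows that $E\cap S'_j=G_{i-1}$. The new flag therefore has hit levels $J'$ and the same spaces $G_1,\dots,G_m$.

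Among the half-spaces, only $H_i$ could change. Choose $p\in C_j\setminus C_{j-1}$. Every $e\in H_i$ has the form $ap+q$ with $a>0$ and $q\in S_{j-1}$. The function exposing $C'_j$ vanishes on $q$, and it is positive on $p$ because $p\notin C'_j$. So the new half-space contains the old one, and the two are equal. □

### 2.3 What the Samples Reveal

We now define a hard target. Choose a flag uniformly at random. Independently, draw $d$ independent exponential variables of mean $1$ and sort them into *scales* $s_1<\dots<s_d$. For a large parameter $\lambda$, set
$$u=-\sum_{j=1}^d \exp(\lambda s_j)\,g_j. \tag{1}$$

For $d\ge2$, the optima of $u$ are exactly the points with $e_x\in C_1$. Indeed, $g_1$ is constant, the other $g_j$ are nonnegative and vanish at these points, and $g_2$ is positive at all other points.

The next lemma says that exact values reveal essentially nothing beyond the view and the scales of the hit levels. For each view from $E$, fix functionals $h_1,\dots,h_m$ on $E$ such that $h_i$ vanishes on $G_{i-1}$ and is positive on $H_i$. Define the *ideal answer*
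$$Y=-\sum_{i=1}^m\exp(\lambda s_{j_i})\,h_i .$$
The true answer is the functional $u|_E:e\mapsto e(u)$. Let $\Omega=\{s:0<s_1<\dots<s_d\}$.

**Lemma 2.** *Fix a flag, a subspace $E$ and an integrable function $\varphi$ on $\Omega$. As $\lambda\to\infty$,*
$$\int_\Omega\varphi(s)\big(\mathbf 1[u|_E\in A]-\mathbf 1[Y\in A]\big)\,ds\to0,$$
*uniformly over measurable sets $A\subset E^*$.*

*Proof.* The functionals $h_i,\dots,h_m$ form a basis of those that vanish on $G_{i-1}$. Since $g_j$ vanishes on $E\cap S_{j-1}$, its restriction to $E$ is a combination of the $h_i$ with $j_i\ge j$. When $j=j_i$, evaluation on $H_i$ shows that the coefficient of $h_i$ is positive.

Put $a_j=\exp(\lambda s_j)$. It follows that $u|_E=-\sum_i(La)_{j_i}h_i$, where $L$ is a lower triangular matrix with positive diagonal that does not depend on $\lambda$. For $j\notin J$ we take row $j$ of $L$ from the identity matrix. Define
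$$\Psi(s)_j=\lambda^{-1}\ln (La)_j .$$
Wherever $\Psi$ is defined, the true answer at $s$ equals the ideal answer at $\Psi(s)$.

On a compact subset of $\Omega$ the gaps between scales are bounded below, so $a_l/a_j\to0$ uniformly for $l<j$. Hence $\Psi$ is defined there for large $\lambda$ and tends uniformly to the identity. Its Jacobian matrix is triangular, with diagonal entries $L_{jj}a_j/(La)_j\to1$. The same statements hold for $\Psi^{-1}$, which has the same form with $L^{-1}$ in place of $L$.

If $\varphi$ is continuous with compact support in $\Omega$, a change of variables now shows that the image of $\varphi(s)\,ds$ under $\Psi$ has a density that tends to $\varphi$ in $L^1$. This proves the lemma for such $\varphi$. These functions are dense in $L^1(\Omega)$, which gives the general case. □

### 2.4 Theoretical Bound for Exact Optimization

**Theorem 1.** *Let $\mathcal F$ be a linear class of dimension $d$ on a finite search space, containing the constants. For every $\eta>0$ there is a distribution on a bounded subset of $\mathcal F$ under which every algorithm satisfies*
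$$\Pr[T\le m]\le \frac md+\eta\qquad\text{for all }m.$$
*Consequently $(d+1)/2\le B(\mathcal F)\le d+1$.*

*Proof.* We use the target (1). It suffices to consider $1\le m<d$ and, by averaging, a deterministic algorithm.

If a query depends linearly on earlier ones, we compute its answer and ask an independent member of $Q$ instead. The first $m$ queries then span one of finitely many $m$-dimensional subspaces $E$. Whether they span a given $E$ depends only on $u|_E$, so this event has the form $\{u|_E\in A_E\}$. These events partition the probability space. If $T\le m$, the span contains $C_1$, so level $1$ is hit.

Fix $E$ and put $k=d-m$. We claim that, for every measurable $A$,
$$\Pr[1\notin J,\ Y\in A]\ \ge\ k\,\mathbb E\big[s_1\mathbf 1[Y\in A]\big]. \tag{2}$$

Condition on the view $\omega$ and on the hit scales $t_1<\dots<t_m$. Together these determine $Y$. List the other scales in random order as $v=(v_1,\dots,v_k)$. Their conditional density on $(0,\infty)^k$ is proportional to
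$$N(\omega,J(t,v))\,\exp(-v_1-\dots-v_k),$$
where $J(t,v)$ is the set of ranks of the $t_i$ among all $d$ scales. When some $v_l$ increases past some $t_i$, the rank of $t_i$ drops by one. By Lemma 1, the factor $N$ is therefore nonincreasing in each $v_l$.

Under the exponential density alone, $z=\min_l v_l$ is exponential with rate $k$ and is independent of the differences $(v_l-z)_l$. With these differences fixed, $N$ is a nonincreasing function of $z$. So is
$$\psi(z)=\mathbf 1[z<t_1]-k\min\{z,t_1\}.$$
Both terms of $\psi$ have mean $1-\exp(-kt_1)$, so $\psi$ has mean zero. Two nonincreasing functions of one random variable are nonnegatively correlated. Hence $N\psi$ has nonnegative mean. Since $\psi=\mathbf 1[1\notin J]-ks_1$, this proves (2).

Apply Lemma 2 to each flag, once with $\varphi$ equal to the density of $s$ and once with $s_1$ times that density. This replaces $Y$ by $u|_E$ on both sides of (2), with an error $o(1)$ that is uniform in $A$. Taking $A=A_E$ and summing over $E$ gives
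$$\Pr[T>m]\ \ge\ k\,\mathbb E[s_1]-o(1)=\frac{d-m}{d}-o(1),$$
uniformly over algorithms.

Choose $\lambda$ large, and then condition on a bounded set of probability close to $1$. This proves the first assertion. Summing over $m=0,\dots,d-1$ gives $\mathbb E[T]\ge(d+1)/2-d\eta$, and $\eta$ is arbitrary. □

## 3. LINEAR CLASSES AND EXISTING ANALYSIS

### 3.1 Linear Classes and No Free Lunch

On the class of all functions on $d$ points, sampling in random order finds an optimum within $m\le d$ steps with probability at least $m/d$. Theorem 1 is therefore sharp for every $d$ and $m$. Among linear classes of a given dimension that contain the constants, none is easier than the NFL class.

The theorem also gives a precise form to the dual of NFL suggested in [1]. Suppose the engineer's knowledge consists of $c$ homogeneous linear identities among fitness values, each satisfied by the constant functions. The vanishing of a nonconstant Walsh coefficient is one example. Then $d\ge|\mathcal X|-c$, so
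$$B(\mathcal F)\ge\frac{|\mathcal X|+1}{2}-\frac c2 .$$
Any $c$ such facts save at most $c/2$ samples over blind search.

For samples fixed in advance, the bound $m/d$ has a geometric counterpart in the affine subspace concentration inequality [6]. Flags and widely separated magnitudes have also been used against randomized algebraic decision trees [8], whose queries return signs. Our queries are adaptive and return exact values.

### 3.2 Combinatorial Problems

Many classes are not linear because their weights must be positive or bounded. Theorem 1 still applies near any instance with many ties.

**Corollary 1.** *Let $\mathcal F$ be any class on a finite search space. Let $f_0\in\mathcal F$ have optimal set $\mathcal X_0$, and let $U$ be a vector space of functions such that $f_0+g\in\mathcal F$ for all sufficiently small $g\in U$. If the restrictions of $U$ to $\mathcal X_0$, together with the constants, span a space of dimension $r+1$, then $B(\mathcal F)\ge r/2$.*

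*Proof.* Choose $f_1,\dots,f_r\in U$ such that $1,f_1,\dots,f_r$ restrict to a basis of that space. Write its members as $v=a_0+\sum_i a_if_i$. Let $Q$ consist of the evaluations on $\mathcal X_0$, the functional $a_0$, and the functionals $\sum_i a_if_i(x)$ for $x\in\mathcal X$.

Draw $v$ from the distribution of Theorem 1. For a small fixed $\zeta>0$, the function $f_0+\zeta\sum_i a_if_i$ lies in $\mathcal F$ and has the same optima as $v$. After one query for $a_0$, we can simulate an algorithm for $\mathcal F$ query by query, using evaluations of $v$ for the points of $\mathcal X_0$. Hence $B(\mathcal F)+1\ge(r+2)/2$. □

Taking $f_0=0$ shows that a linear class without the constants has $B(\mathcal F)\ge d/2$. The corollary also carries the *cut dimension* method [7], introduced for deterministic algorithms, over to randomized ones. Here are three applications with $n\ge3$ vertices and real weights.

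- **Travelling salesman.** This is the example discussed in [1]. Allow distances in $[1,2]$, and let $f_0$ have all distances $3/2$. The tour polytope has dimension $n(n-3)/2$ [9], so $n(n-3)/4\le B\le n(n-3)/2+2$.
- **Minimum spanning tree.** With unit weights on the complete graph, all spanning trees tie and $r=\binom n2-1$. Reporting the number of components of a queried edge set adds no information when the graph is known. Thus $B=\Theta(n^2)$ in the model of [4], where the bounds were $(1-o(1))n$ and $O(n^2)$.
- **Maximum cut.** For odd $n$, the maximum cuts of the unit-weight complete graph form a facet of the cut polytope [2], so $r=\binom n2-1$. Thus $B=\Theta(n^2)$. By the probability bound in Theorem 1, the same order is needed to output an optimum with probability $2/3$. This case was left between $\tilde\Omega(n)$ and $O(n^2)$ in [16].

## 4. DIRECTING SAMPLES TOWARD A NEAR-OPTIMUM

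The targets in Section 2 hide their optima behind very small differences in fitness. We now ask what happens when small differences do not matter. Here $\mathcal X$ is any set, $\mathcal F$ is any $d$-dimensional space of bounded functions on it, and $\|f\|=\sup_x|f(x)|$.

*Definition 3.* $B_\varepsilon(\mathcal F)$ is the least $m$ for which some randomized algorithm takes at most $m$ samples and, for every $u\in\mathcal F$, samples a point with $u(x)\ge\sup u-\varepsilon\|u\|$ with probability at least $1/2$.

Throughout this section $0<\varepsilon\le1/100$ and $\beta=1/(1-\varepsilon)$.

*Definition 4.* A *$(k,\delta)$-certifier* applies at most $k$ adaptively chosen linear functionals to $u$ and returns a number $\nu$ that always satisfies $\nu\le\|u\|$. It *fails* if $\beta\nu<\|u\|$. For each $u$, it must fail with probability at most $\delta$.

If $m=B_\varepsilon(\mathcal F)$, a $(2Nm,2^{-N})$-certifier exists for every positive integer $N$. Run the optimizer $N$ times on $u$ and $N$ times on $-u$, and return the largest absolute value seen.

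### 4.1 Gaussian Targets

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$. The following choice of coordinates is due to Lewis [15]. Kunsch [13] used it in lower bounds for randomized reconstruction.

**Lemma 3.** *We can identify $\mathcal F$ with $\mathbb R^d$ so that $\mathbb E\|\gamma\|=1$ and $\mathbb E\|A\gamma\|\ge\operatorname{tr}(A)/d$ for every matrix $A$.*

*Proof.* Maximize $|\det S|$ subject to $\mathbb E\|S\gamma\|\le1$, and choose coordinates in which the maximizer is the identity. For small $t>0$,
$$\det(I+tA)^{1/d}\le\mathbb E\|(I+tA)\gamma\|\le1+t\,\mathbb E\|A\gamma\|.$$
Now differentiate at $t=0$. □

We record two consequences. Every functional of dual norm at most $1$ has Euclidean length at most $\sqrt{\pi/2}$, because its mean absolute value on $\gamma$ is at most $1$. The norm is therefore $\sqrt{\pi/2}$-Lipschitz, and the Gaussian Poincaré inequality gives $\mathbb E\|\gamma\|^2\le1+\pi/2<3$.

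Next, $F(r)=\Pr[\|\gamma\|\le r]$ is continuous, and it is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [17]. Since $F(\|\gamma\|)$ is uniform on $[0,1]$, Jensen's inequality gives
$$\ln F(1)\ge\mathbb E\ln F(\|\gamma\|)=-1. \tag{3}$$

Consider a certifier with $k\le d$. By orthogonalizing and padding its queries, we may assume that it asks exactly $k$ orthonormal functionals. A *transcript* $\tau$ consists of its random choices and the answer vector $y\in\mathbb R^k$.

On the target $\sigma\gamma$, rotation invariance shows, one query at a time, that $y$ has law $\mathcal N(0,\sigma^2I_k)$ and is independent of the random choices. We write $\Pr_\sigma$ for this law of the transcript. Given $\tau$, the target is distributed as
$$M+\sigma z .$$
Here $M$ is the measured component, which $\tau$ determines, and $z$ is standard Gaussian on the unmeasured subspace. Jensen's inequality and Lemma 3 give
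$$1-k/d\le\mathbb E\|z\|\le1,\qquad\mathbb E\|z\|^2\le3. \tag{4}$$
Put $F_\tau(r)=\Pr[\|M+z\|\le r]$. This function is also log-concave by Prékopa's theorem.

**Lemma 4.** *Suppose $F_\tau(\rho)\ge1-\alpha$. With probability at least $1-2\alpha$, we have $\|z\|\le\rho$ and $\|M+\sigma z\|\le\sigma\rho$ for all $\sigma\ge1$. Moreover,*
$$\mathbb E\min\{\|z\|,\rho\}\ge1-k/d-\sqrt{6\alpha}.$$

*Proof.* By symmetry of $z$, both $\|M+z\|$ and $\|M-z\|$ are at most $\rho$ with probability at least $1-2\alpha$. In that case $\|z\|\le\rho$, and $\|M+\sigma z\|\le\rho+(\sigma-1)\rho$. By Cauchy–Schwarz and (4), the event $\|z\|>\rho$ contributes at most $\sqrt{6\alpha}$ to $\mathbb E\|z\|$. □

### 4.2 Coarse Accuracy

Many repetitions of a good optimizer leave an unmeasured part whose norm almost never exceeds its typical value by much. A single run on that part shows that such an excess cannot be so rare.

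**Lemma 5.** *The number $m=B_\varepsilon(\mathcal F)$ satisfies*
$$m\ge\min\left\{\frac{\sqrt{d/\varepsilon}}{90},\ \frac{\varepsilon d}{36\lg(1/\varepsilon)}\right\}.$$

*Proof.* Put $N=\lceil2000\varepsilon^2m+8\lg(1/\varepsilon)\rceil$, $k=2Nm$ and $\delta=2^{-N}$. If $k>\varepsilon d$, then $4000\varepsilon^2m^2+18m\lg(1/\varepsilon)>\varepsilon d$, and the lemma follows. Suppose instead that $k\le\varepsilon d$.

Run the $(k,\delta)$-certifier on $\gamma$. By (3), $\nu\le1$ with probability at least $1/3$. The event that $\nu\le1$ and $\|\gamma\|>\beta$ implies failure. Hence some transcript has $F_\tau(\beta)\ge1-3\delta$. Fix it. Since $\delta\le\varepsilon^8$, Lemma 4 gives
$$\Pr[\|z\|>\beta]\le6\delta,\qquad\mathbb E\min\{\|z\|,\beta\}\ge1-2\varepsilon. \tag{5}$$
The nonnegative variable $\beta-\min\{\|z\|,\beta\}$ has mean at most $4\varepsilon$, and it exceeds $8\varepsilon$ when $\|z\|<1-7\varepsilon$. Thus $\|z\|\ge1-7\varepsilon$ with probability at least $1/2$.

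Now run the $(2m,1/2)$-certifier on the target $\sigma z$, orthogonalizing its queries within the subspace of $z$. Let $A$ be the set of its transcripts with output at least $1-8\varepsilon$. We have just shown that $\Pr_1[A]\ge1/4$.

Choose $\sigma$ with $\sigma^{-2}=1+\theta$, where $\theta=25\varepsilon$. If $p_\sigma$ is the density of $\mathcal N(0,\sigma^2I_{2m})$, then
$$\int p_1^2/p_\sigma=(1-\theta^2)^{-m}\le\exp(1250\varepsilon^2m).$$
By Cauchy–Schwarz,
$$\Pr\nolimits_\sigma[A]\ge\tfrac1{16}\exp(-1250\varepsilon^2m)>6\delta .$$

On $A$ we have $\|\sigma z\|\ge1-8\varepsilon$, because a certifier never overestimates. This implies $\|z\|>\beta$, since
$$(1-8\varepsilon)^2(1-\varepsilon)^2(1+\theta)\ge(1-18\varepsilon)(1+25\varepsilon)>1.$$
So $\Pr[\|z\|>\beta]>6\delta$, which contradicts (5). □

### 4.3 Fine Accuracy

For small $\varepsilon$ we study targets of unusually small norm. A cheap certifier forces $F$ to decay slowly below $1$, and Lemma 4 limits how far such slow decay can continue.

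**Lemma 6.** *There is no $(k,\varepsilon^8)$-certifier with $k\le\min\{d,\ \varepsilon^{-2},\ \sqrt{d/\varepsilon}\}/6000$.*

*Proof.* Suppose there is one, and put $\delta=\varepsilon^8$. Call $r\in[1/2,1]$ *regular* if $F(\beta^2r)\le32F(r)$.

*Step 1: if $r$ is regular, there is a set $\mathcal G$ of transcripts with $\Pr_1[\mathcal G]\ge F(r)/2$, each of which has $\nu\le r$ and $F_\tau(\beta^2r)\ge1-\varepsilon^2/6$.*

Run the certifier on $\gamma$. Since $\nu\le\|\gamma\|$,
$$\mathbb E\big[\mathbf 1[\nu\le r]\,F_\tau(r)\big]=F(r).$$
The event that $\nu\le r$ and $\beta r<\|\gamma\|\le\beta^2r$ implies failure. The failure bound holds for each target separately, so
$$\mathbb E\big[\mathbf 1[\nu\le r]\,(F_\tau(\beta^2r)-F_\tau(\beta r))\big]\le\delta F(\beta^2r)\le32\delta F(r).$$
Let $\mathcal G$ consist of the transcripts with $\nu\le r$, $F_\tau(r)>0$ and
$$F_\tau(\beta^2r)-F_\tau(\beta r)\le64\delta F_\tau(r).$$
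The other transcripts contribute at most $F(r)/2$ to the first expectation. Therefore $\Pr_1[\mathcal G]\ge F(r)/2$.

Fix $\tau\in\mathcal G$. The function $\ln F_\tau$ grows by at most $64\delta$ on $[\beta r,\beta^2r]$, an interval of length at least $\varepsilon/2$. By concavity, its slope beyond $\beta^2r$ is at most $128\varepsilon^7$. Since $F_\tau\le1$,
$$F_\tau(b)-F_\tau(a)\le128\varepsilon^7(b-a)\qquad\text{for }\beta^2r\le a<b.$$
By (4) and Markov's inequality, $\|M+z\|$ differs from $\|M\|$ by less than $\varepsilon^{-3}$ except with probability at most $\varepsilon^3$. Together these bounds give
$$1-F_\tau(\beta^2r)\le\varepsilon^3+256\varepsilon^4\le\varepsilon^2/6.$$

*Step 2: every regular $r$ satisfies $r\ge1-k/d-3\varepsilon$.*

Apply Lemma 4 to any $\tau\in\mathcal G$. It gives $\beta^2r\ge1-k/d-\varepsilon$, and the claim follows.

*Step 3: if $r$ is regular and $\kappa=\ln(4/F(r))$ satisfies $144\varepsilon^2k\kappa\le1$, then $r/\beta^2$ is regular.*

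Run the certifier on $\sigma\gamma$ with $\sigma=\beta^3$. Put $\theta=1-\sigma^{-2}\le6\varepsilon$, so that $\theta^2k\kappa\le1/4$. The chi-square tail bound [14] states that
$$\Pr\nolimits_1\big[|y|^2<k-2\sqrt{k\kappa}\big]\le\exp(-\kappa)=F(r)/4,$$
where $|y|$ is the Euclidean length. For all other $y$, the density of $\Pr_\sigma$ relative to $\Pr_1$ is
$$(1-\theta)^{k/2}\exp(\theta|y|^2/2)\ge\exp\big(-k\theta^2/2-\theta\sqrt{k\kappa}\big)\ge\exp(-5/8)>\tfrac12.$$
Here we used $\ln(1-\theta)\ge-\theta-\theta^2$ and $\kappa\ge1$. Hence $\Pr_\sigma[\mathcal G]\ge F(r)/8$.

Given $\tau\in\mathcal G$, Lemma 4 shows that the target has norm at most $\sigma\beta^2r$ with probability at least $1/2$. So, with probability at least $F(r)/16$, we have both $\tau\in\mathcal G$ and $\|\gamma\|\le\beta^2r$.

Failures with $\|\gamma\|\le\beta^2r$ have probability at most $32\delta F(r)\le F(r)/32$. In the remaining cases $\sigma\|\gamma\|\le\beta\nu\le\beta r$, that is, $\|\gamma\|\le r/\beta^2$. Thus $F(r/\beta^2)\ge F(r)/32$. Step 2 ensures that $r/\beta^2\ge1/2$.

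*Step 4: iteration.*

Put $r_j=\beta^{-2j}$. By (3), $r_0=1$ is regular. Suppose $r_0,\dots,r_j$ are regular. Then $F(r_j)\ge32^{-j}/3$, so the value of $\kappa$ at $r_j$ is at most $4(j+1)$. Step 2 gives $\exp(-2\varepsilon j)\ge r_j\ge1-k/d-3\varepsilon$, and hence
$$j\le\frac{k}{\varepsilon d}+3. \tag{6}$$
By the assumption on $k$,
$$144\varepsilon^2k\kappa\le576\left(\frac{\varepsilon k^2}{d}+4\varepsilon^2k\right)<1 .$$
Step 3 now shows that $r_{j+1}$ is regular. So every $r_j$ is regular, which contradicts (6). □

### 4.4 Theoretical Bound for Approximate Optimization

**Theorem 2.** *For every $d$-dimensional space $\mathcal F$ of bounded functions and every $\varepsilon$ with $1/d\le\varepsilon\le1/100$,*
$$B_\varepsilon(\mathcal F)\ge10^{-6}\,\frac{\sqrt{d/\varepsilon}}{\lg(1/\varepsilon)}.$$
*The bound also holds if the algorithm may query arbitrary linear functionals of the target at the cost of one sample each.*

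*Proof.* If $\varepsilon\ge d^{-1/3}$, then $\varepsilon d\ge\sqrt{d/\varepsilon}$, and Lemma 5 applies.

Otherwise the minimum in Lemma 6 equals $\sqrt{d/\varepsilon}$. Taking $N=\lceil8\lg(1/\varepsilon)\rceil$ gives a $(k,\varepsilon^8)$-certifier with $k\le18B_\varepsilon(\mathcal F)\lg(1/\varepsilon)$, and the bound follows.

Both lemmas use the optimizer only through certifiers, which may query arbitrary linear functionals. □

The matching example is a direct use of the Lanczos method.

**Theorem 3.** *For every $d\ge100$ there is a $d$-dimensional space $\mathcal F$ of bounded functions such that $B_\varepsilon(\mathcal F)=O(\sqrt{d/\varepsilon}\,\lg d)$ for all $0<\varepsilon\le1/100$.*

*Proof.* Let $n=\lceil\sqrt{2d}\rceil$, let $\mathcal X$ be the unit sphere in $\mathbb R^n$, and let $\mathcal F$ be any $d$-dimensional space of forms $u(x)=x^{\mathsf T}Ax$ with $A$ symmetric. By homogeneity, one sample evaluates the form at any vector. If $b_i$ is the $i$th unit vector, then $4(Av)_i=u(v+b_i)-u(v-b_i)$. A product $Av$ therefore costs at most $2n$ samples.

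Kuczyński and Woźniakowski [12] prove the following for a positive definite $n\times n$ matrix $P$ and a uniformly random unit vector $v$. The largest Rayleigh quotient on the span of $v,Pv,\dots,P^{t-1}v$ falls below $(1-\eta)\lambda_{\max}(P)$ with probability at most $1.648\sqrt n\exp(-(2t-1)\sqrt\eta)$.

For $u\ne0$, apply this to $P=A+2\|u\|I$ with $\eta=\varepsilon/3$. The span is the same for $A$ and $P$, so the algorithm need not know $\|u\|$. Also $\lambda_{\max}(P)\le3\|u\|$. After $t=O(\lg n/\sqrt\varepsilon)$ products, the best unit vector in the span is within $\varepsilon\|u\|$ of optimal with probability at least $1/2$. The algorithm computes that vector and samples it. □

## 5. DISCUSSION

### 5.1 Elimination as a Standard of Comparison

For exact optimization of a linear class, the view of Anil and Wiegand loses at most a factor of about two. Sampling a fixed basis and eliminating incompatible functions is nearly as good as any way of directing the samples. A lower bound for a new problem then requires only a computation of dimension.

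For approximate optimization, directing the samples can matter greatly. A deterministic algorithm still needs $d$ samples. With fewer, some nonzero $u$ vanishes at every point it tries when all answers are zero, and it fails on $u$ or on $-u$. A randomized algorithm can succeed on some classes with about $\sqrt{d/\varepsilon}$ samples, leaving most of the $d$ degrees of freedom undetermined. By Theorem 2, no choice of features or algorithm improves on this by more than logarithmic factors.

### 5.2 Finding a Point and Estimating a Value

The growth with $d$ in Theorem 2 depends on having to exhibit a good point. For linear functions on a sphere, $O(\varepsilon^{-2})$ random samples estimate the optimal value in every dimension. Lemma 5 separates the two tasks by using the fact that a sampled value never exceeds the norm.

Lower bounds of order $1/\sqrt\varepsilon$ are known for eigenvalue problems with matrix-vector queries [3]. Theorem 2 shows that, up to a logarithm, at least this dependence on accuracy is forced by linearity of the class alone.

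## 6. FUTURE WORK

A factor of order $\lg d\cdot\lg(1/\varepsilon)$ separates Theorems 2 and 3, and we do not know how much of it is necessary. We would also like to know how many bits of precision the sharp constant in Theorem 1 requires, since our targets have coefficients of very different magnitudes. Finally, dimension determines the exact complexity of a linear class within a factor of two, but it does not determine the approximate complexity. A geometric quantity that does so would tell an engineer when a near-optimum can be found without identifying the function.
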